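# Hazard Synchronization for Censored Cohorts and Its Tail Horizon

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Quantile synchronization summarizes the lifetime distributions of many cohorts by one overall hazard rate. We determine how accurately, and how far into the right tail, this hazard rate can be estimated from $n$ right-censored cohorts of size $m$. Cohort hazards are assumed to lie between two positive constants with ratio $\kappa<1$, and only the synchronized hazard is assumed to be smooth. Censoring is independent within a cohort, but its unknown distribution may depend on the cohort's hazard, subject to a lower bound on the chance of remaining under observation. We give finite-sample upper and lower minimax bounds for the hazard at any survival level below $e^{-2}$. They agree up to constants when a cohort is expected to have at least $\log n$ survivors at that level, and up to a power of $\log\log n$ otherwise. Far in the tail, the exponents in the rate depend on $\kappa$. When the bound on censoring is fixed and $m\ge\log n$, consistent estimation ends where the expected number of survivors per cohort is $(\log n)^{-(1+\kappa)/(1-\kappa)+o(1)}$. This horizon lies beyond the extinction of a typical cohort, but long before the pooled data run out. Past it, no test can tell a mortality plateau from a rising or a falling hazard. At a fixed level, with continuous cohort hazards and smoothness $s$, we obtain root-$n$ confidence intervals when $m/n^{1/s}\to\infty$; the exponent $1/s$ cannot be lowered uniformly over the model.

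*Key words:* Censoring; deconvolution; hazard rate; Kaplan–Meier estimator; minimax risk; mortality plateau; polynomial approximation; quantile function; Wasserstein barycenter

## 1 Introduction

Whether mortality levels off at advanced ages is a central question of biodemography (Carey et al., 1992). Experiments that address it follow many cohorts, which age at different speeds. Pooling the cohorts is misleading, because the slowly aging ones come to dominate the survivors and can bend the pooled hazard by selection alone (Vaupel and Yashin, 1985). Zhang and Müller (2011) proposed to average the cohort quantile functions instead. For 54 cages of Mexican fruit flies, their *synchronized hazard rate* showed a plateau that cross-sectional estimates did not show. They regarded this finding as inconclusive, because of the variability in the tail, and they listed censoring and inference as open problems. Their theory concerns $n$ uncensored cohorts of size $m$ with $m/n\to\infty$, and gives the uniform rate $n^{-1/3}$.

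The quantile average is the Wasserstein barycenter, and its estimation from uncensored data is now well understood. Panaretos and Zemel (2016) and Bigot et al. (2018) obtained rates in Wasserstein distance, and Petersen, Liu and Divani (2021) constructed confidence bands for Wasserstein mean densities. Peng et al. (2026) linked the problem to binomial mixtures and showed that bounded cohorts do not identify the barycenter. Bourarach, Heck and Patilea (2026) found the minimax Wasserstein risk. For $C^s$ densities bounded away from zero on a compact interval, it is of order $n^{-1/2}+m^{-(1+s)}+(m\log n)^{-(1+s)/2}$.

These results do not answer the biological question. A global Wasserstein bound says little about a hazard rate in the far tail, and a distribution with compact support has no terminal plateau. Moreover, the optimal estimators use the fact that expected order statistics are known linear functionals of the quantile function. This fails when each cohort is censored in its own unknown way.

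We treat the tail and censoring together, for cohort hazards with values in $[\kappa,1]$ and a synchronized hazard of smoothness $s$. Consider a survival level at which a cohort is expected to have $M$ survivors, at least $N$ of them uncensored. We show that the minimax error at this level is essentially $n^{-1/2}+\min(1,\Omega^{-s})$, where

$$\Omega^2=N\ell\,\max(1,\ell/M)^{\kappa}$$

and $\ell$ is roughly $\min(m,\log n)$. Theorem 1 gives the precise statement, including an iterated logarithm that can separate the two bounds when $M\ll\ell$. The hazard can therefore be estimated consistently even when $N\to0$, so that almost every cohort has an empty risk set. How far this extends is governed by an exponent that depends on the heterogeneity $\kappa$.

Our estimator has two stages. While many individuals are at risk, a complex-valued version of the Kaplan–Meier product removes the bias due to within-cohort sampling exactly, without estimating the censoring distribution. This combines product integration (Gill and Johansen, 1990) with the idea of a deconvolution kernel (Stefanski and Carroll, 1990). For the last individuals of a cohort, we expand around the slowest admissible cohort and estimate a polynomial approximation without bias. Polynomial approximation, and the dual method of moment matching that we use for lower bounds, come from Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2016). Gains by a factor $\log n$ are known for binomial mixtures (Vinayak et al., 2019) and for unseen species (Orlitsky, Suresh and Wu, 2016). To our knowledge, the treatment of censoring and the $\kappa$-dependent tail regime are new.

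Section 2 introduces the model and Section 3 the estimator. Risk bounds and a limit theorem are in Section 4, and their consequences for mortality plateaus in Section 5. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Synchronization of censored cohorts

A cohort $\mathcal C$ consists of a hazard rate $\lambda$ on $[0,\infty)$ and a censoring distribution on $[0,\infty]$. The $n$ cohorts are drawn independently from an unknown law $\Pi$, under which these two components may be dependent. Given a cohort, its $m$ lifetimes $X_j$ and $m$ censoring times $C_j$ are drawn independently from the two distributions. We observe $T_j=\min(X_j,C_j)$ and $\delta_j=1\{X_j\le C_j\}$.

Write $\Lambda(x)=\int_0^x\lambda$, $A=\Lambda^{-1}$ and $a=A'=1/(\lambda\circ A)$. Then $A(u)$ is the cohort's quantile of order $1-e^{-u}$, and we call $u$ the *depth*. The synchronized distribution has quantiles $A_0(u)=EA(u)$. With $a_0=A_0'$, its hazard rate $\lambda_\oplus$ at depth $u$ is

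$$\theta(u)=\lambda_\oplus(A_0(u))=1/a_0(u).$$

This is the harmonic mean of the cohort hazards at a common survival level, or the hazard quantile function of Parzen (1979). The synchronized density at the same point is $e^{-u}\theta(u)$. A plateau is an interval on which $\theta$ is constant.

Fix $\kappa\in(0,1)$, $s>0$ and $B>0$. For $u\ge2$ and $g\in(0,1]$, let $\mathcal P(u,g)$ be the set of laws $\Pi$ with the following properties.

(A1) Almost surely, $\kappa\le\lambda(x)\le1$ for all $x$.

(A2) Almost surely, $\Pr(C_j>A(u+1)\mid\mathcal C)\ge g$.

(A3) On $[u-1,u+1]$, the function $a_0$ has $\lceil s\rceil-1$ derivatives, and the last is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B$.

The upper bound 1 in (A1) fixes the unit of time. Individual hazards may be discontinuous, and censoring distributions may have atoms. We put

$$M=me^{-u},\qquad N=gM,\qquad \mathcal R=\inf_{\hat\theta}\sup_{\Pi\in\mathcal P(u,g)}E|\hat\theta-\theta(u)|.$$

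Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa,s,B$.

## 3 Estimating the synchronized hazard rate

We compute a statistic $W=W^{(1)}+W^{(2)}$ from each cohort. Let $\hat a$ be the average of these $n$ statistics, projected onto $[1,1/\kappa]$, and let $\hat\theta=1/\hat a$. The tuning parameters are a frequency $\omega\ge128$ and an integer $1\le D\le m$.

Fix an even $C^\infty$ function $\hat K$ with values in $[0,1]$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $[-3/4,3/4]$. Put $K(v)=(2\pi)^{-1}\int\hat K(z)e^{izv}dz$ and

$$\varphi(v)=\omega K(\omega v)\Big(\frac{\sin16v}{16v}\Big)^q,\qquad q=\lfloor\omega/64\rfloor .$$

The Fourier transform $\hat\varphi$ is $\hat K(\cdot/\omega)$ convolved $q$ times with the uniform density on $[-16,16]$, a classical way to control high derivatives of a cutoff (Hörmander, 1983, Chapter 1). It vanishes outside $[-\omega,\omega]$ and equals 1 near zero. The statistic $W$ aims at

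$$\int_0^\infty\varphi(\Lambda(x)-u)\,dx=\int_0^\infty\varphi(v-u)a(v)\,dv .$$

### 3.1 The bulk of a cohort

Order the $T_j$, breaking ties at random, and let $\tau$ be the $(m-D)$-th smallest, with $\tau=0$ if $D=m$. Let $Y(x)=\#\{j:T_j\ge x\}$. With sums and products taken over the observed deaths at ages $y\le x$, define

$$\hat\Lambda(x)=\sum\frac1{Y(y)},\qquad Z_z(x)=\prod\Big(1+\frac{iz}{Y(y)}\Big).$$

Here $\hat\Lambda$ is the Nelson–Aalen estimator. The product $Z_z$ estimates $e^{iz\Lambda}$, and for $z=i$ it is the Kaplan–Meier estimator. With $\partial$ denoting differentiation, set

$$W^{(1)}=\frac1{2\pi}\int\hat\varphi(z)e^{-izu}\int_0^\tau Z_z(x)\,dx\,dz=\int_0^\tau\Big[\prod\Big(1+\frac{\partial}{Y(y)}\Big)\varphi\Big](-u)\,dx. \tag{1}$$

### 3.2 The last $D$ individuals

Let

$$p=\frac N{8eD},\qquad t_1=\frac{\log_+(1/p)}{\kappa},\qquad t_*=\log_+(g/p),\qquad \varepsilon_0=pe^{\kappa t_*}.$$

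If $p\ge1$, we put $W^{(2)}=0$. Otherwise we use the remaining $D$ individuals. Given the cohort and the first $m-D$ observations, their residual times $T'_j=T_j-\tau$ and indicators $\delta_j$ are i.i.d. Let $\eta(t)$ be the conditional probability that $T_j'>t$, and put

$$r(t)=e^{\kappa t}\eta(t),\qquad \nu(dt)=\{\lambda(\tau+t)-\kappa\}\,r(t)\,dt .$$

Each individual provides conditionally unbiased estimates of $r(t)$ and $\nu(dt)$, namely

$$e^{\kappa t}1\{T_j'>t\}\qquad\text{and}\qquad e^{\kappa t}\big[\delta_j1\{T_j'\in dt\}-\kappa1\{T_j'>t\}\,dt\big]. \tag{2}$$

Define $\nu_l(t)=\int_0^tr^{l-1}d\nu$, and define $c_j(t,z)$ by

$$\exp\Big(-iz\sum_{l\ge1}\nu_l(t)\rho^{-l}\Big)=\sum_{j\ge0}c_j(t,z)\rho^{-j}. \tag{3}$$

For $0\le t\le t_1$ let

$$\varepsilon(t)=\max\{pe^{\kappa t},\,ge^{-(1-\kappa)t}\},\qquad k=k(t)=\lceil5\omega+|t-t_*|\rceil,\qquad J=\lceil4/\sqrt{\varepsilon(t)}\,\rceil .$$

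Let $G_J$ be the polynomial of degree $J-1$ given by the Fejér kernel, $G_J(\sin^2\alpha)=\{\sin J\alpha/(J\sin\alpha)\}^2$. Define the polynomials

$$P_t(\rho)=G_{4J}(\rho)^k=\sum_jP_{t,j}\rho^j,\qquad \chi_t(\rho)=\Pr\{\mathrm{Bin}(2k,1-G_J(\rho))\ge k\},$$

and the functional

$$\Gamma(t,z)=e^{iz\kappa t}\chi_t(r(t))\sum_jP_{t,j}\,c_j(t,z).$$

This is a polynomial in $r$ and $\nu$ of total degree at most $d(t)=\deg P_t+\deg\chi_t$. In each monomial, replace every factor $r$ or $\nu$ by its estimate (2), using different individuals for different factors. This gives a conditionally unbiased estimate $\hat\Gamma(t,z)$. Finally,

$$W^{(2)}=\operatorname{Re}\frac1{2\pi}\int\hat\varphi(z)e^{-izu}Z_z(\tau)\int_0^{t_1}\hat\Gamma(t,z)\,dt\,dz. \tag{4}$$

We always require

$$128\le\omega\le c_0D\min(1,\varepsilon_0)^{1/2}, \tag{5}$$

where $c_0\le1/200$ depends only on $\kappa$. Lemma 3 shows that then $d(t)\le D$, so that enough individuals are available.

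## 4 Risk bounds and asymptotic results

For $l>0$ let

$$\Omega(l)=\sqrt{Nl}\,\max(1,l/M)^{\kappa/2},$$

and define

$$L=\log\Big(e+\frac n{(1+N)^s}\Big),\qquad \ell=\min(m,L),\qquad \Delta=\log(e+\ell/M),\qquad \ell'=\min(m,L/\Delta).$$

**Theorem 1.** *For all $n,m\ge1$, $u\ge2$ and $g\in(0,1]$, the minimax risk under (A1)–(A3) satisfies*

$$c\big[n^{-1/2}+\min\{1,\Omega(\ell)^{-s}\}\big]\le\mathcal R\le C\big[n^{-1/2}+\min\{1,\Omega(\ell')^{-s}\}\big].$$

*The upper bound is attained by the estimator of Section 3, or by a constant when $\Omega(\ell')\le C$.*

The bounds agree up to constants if $M$ is at least of order $\ell$, however heavy the censoring. They also agree if $L\ge m\Delta$. In the remaining cases with $\Omega(\ell)\ge1$, the quantity $\ell/M$ is at most a power of $\ell$, so the gap is at most a power of $\log\log n$.

For fixed $u$ and $g$, the rate is $n^{-1/2}+m^{-s}+(mL)^{-s/2}$. This has the form found by Bourarach, Heck and Patilea (2026) for uncensored data, with one derivative fewer. Thus cohort-specific censoring does not change the rate in the body of the distribution. The tail is different. For $M<\ell$ we have $\Omega(\ell)^2=gM^{1-\kappa}\ell^{1+\kappa}$, so the bounds on the hazards enter the exponents and not only the constants.

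Theorem 1 also shows that $\mathcal R=O(n^{-1/2})$ if and only if $\liminf N/n^{1/s}>0$. Sufficiency is immediate. For necessity, note that $\Omega(\ell)^2\le(1+N)L^2$, so $n\Omega(\ell)^{-2s}\to\infty$ whenever $n/(1+N)^s\to\infty$.

Above this threshold, inference is simple. Let $W^{(0)}$ be the right side of (1) with $\varphi$ replaced by $\Phi(v)=\int_v^\infty\varphi$, and let $\hat A$ be its average over the cohorts.

**Theorem 2.** *Fix $u$, $g$ and $\Pi\in\mathcal P(u,g)$, and assume that the cohort hazards are continuous. Let $n\to\infty$ and $m/n^{1/s}\to\infty$. Take $D=\lfloor N/(8e)\rfloor$, and $\omega$ such that $n\omega^{-2s}\to0$ and $\omega^2/m\to0$. Then*

$$(\hat A,\hat a)=\frac1n\sum_{i=1}^n\big(A_i(u),a_i(u)\big)+o_p(n^{-1/2}),$$

*where $A_i,a_i$ belong to the $i$-th cohort. Hence $\sqrt n(\hat A-A_0(u),\hat a-a_0(u))$ is asymptotically centered normal, with the covariance matrix of $(A(u),a(u))$. The sample covariance matrix of the pairs $(W^{(0)},W^{(1)})$ estimates this matrix consistently.*

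The estimators therefore behave as if each cohort's lifetime distribution were known. If $\operatorname{var}a(u)>0$ and $\hat\sigma^2$ is the sample variance of $W^{(1)}$, then $\hat\theta\pm z_{1-\alpha/2}\hat\theta^2\hat\sigma/\sqrt n$ is an asymptotic $1-\alpha$ confidence interval for the synchronized hazard. For $s=2$, it suffices that $m/\sqrt n\to\infty$.

## 5 Mortality plateaus

We now let the depth increase with the size of the experiment. Put

$$\ell_0=\min(m,\log n),\qquad \xi=\frac{1+\kappa}{1-\kappa},\qquad u_*=\log m+\xi\log\ell_0 .$$

**Theorem 3.** *Fix $g\in(0,1]$, let $m,n\to\infty$, and let $u\ge2$ depend on $m$ and $n$. Under (A1)–(A3) the following hold.*

*(i) If $u\le u_*-(\xi+1)\log\log\ell_0$, then $\mathcal R\to0$.*

*(ii) If $u-u_*$ is bounded below, then $\liminf\mathcal R>0$.*

*(iii) If $u-u_*\to\infty$, there are three sequences of laws in $\mathcal P(u,g)$ under which $\theta$ is, respectively, constant, strictly increasing and strictly decreasing on $[u-1,\infty)$. In the last two cases $|\theta(u+1)-\theta(u-1)|\ge c$. The total variation distances between the three distributions of the entire data set tend to zero.*

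An uncensored cohort dies out near depth $\log m$, while some of the $nm$ individuals reach depths near $\log m+\log n$. Theorem 3 places the horizon at $\log m+\xi\log\log n$ when $m\ge\log n$, up to a term of smaller order. Between the horizon and $\log(nm)$, the pooled data can contain a number of deaths that is polynomial in $n$. Even so, they cannot establish whether the synchronized hazard rises or falls. With arbitrarily many cohorts, the horizon remains near $2(1-\kappa)^{-1}\log m$. For studying late life in this model, larger cohorts are thus far more effective than additional cohorts.

## 6 Discussion and concluding remarks

Under (A1)–(A3), quantile synchronization extends to censored data without a model for the censoring or for the variation between cohorts. Its accuracy at a given survival level depends on the numbers alive and at risk in a single cohort. Outside the root-$n$ regime, the number of cohorts enters only through its logarithm.

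Several limitations remain. We have not closed the gap between $\ell$ and $\ell'$ in Theorem 1. The tuning uses $s$, $g$ and the hazard bounds, and the constants have not been optimized for practice. The results are pointwise and indexed by survival level, so they do not provide simultaneous bands on the age scale. Finally, (A1) is suited to the question of a plateau but excludes unbounded hazards such as the Gompertz law. The horizon for such hazards is an open problem.

## APPENDIX: PROOFS AND AUXILIARY RESULTS

In Lemmas 1–4 we assume $\Pi\in\mathcal P(u,g)$ and (5). In particular, $2\omega^2/D\le\omega/100$. For $x\le\tau$ put

$$R_x(z)=Z_z(x)e^{-iz\hat\Lambda(x)},\qquad \Psi_x(y)=\frac1{2\pi}\int\hat\varphi(z)R_x(z)e^{izy}dz .$$

Then $W^{(1)}=\int_0^\tau\Psi_x(\hat\Lambda(x)-u)\,dx$.

**Lemma 1.** *For $x\le\tau$ we have $\int\Psi_x=1$,*

$$|\Psi_x(y)|\le Ce^{2\omega^2/D}\frac{\omega}{(1+\omega|y|)^3},\qquad |\Psi_x(y)|\le\omega e^{2\omega^2/D}(12|y|)^{-q}. \tag{6}$$

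*In particular, $\int_{1/2}^\infty|\Psi_x|\le Ce^{-c\omega}$.*

*Proof.* Almost surely, the values of $Y$ at deaths up to $\tau$ are distinct integers larger than $D$. Hence $\sum Y^{-2}\le1/D$. Since $|(1+w)e^{-w}|\le e^{|w|^2/2}$ for complex $w$, we get $|R_x(z)|\le e^{|z|^2/(2D)}$ on $\mathbb C$. Cauchy's estimate gives

$$|R_x^{(j)}(z)|\le j!\,\omega^{-j}e^{2\omega^2/D},\qquad |z|\le\omega .$$

By construction, $|\hat\varphi^{(j)}|\le C\omega^{-j}$ for $j\le3$. Bounding the integral directly, and after three integrations by parts, yields the first inequality in (6).

Also $|\hat\varphi^{(j)}|\le16^{-j}$ for $j\le q$, because the derivative of the uniform density on $[-16,16]$ has total variation $1/16$. Leibniz' rule gives $|(\hat\varphi R_x)^{(q)}|\le(1/16+q/\omega)^qe^{2\omega^2/D}\le12^{-q}e^{2\omega^2/D}$. Integrating by parts $q$ times yields the second inequality. The tail bound follows since $q\ge2$ and $(\log6)/64>1/100$. Finally, $\int\Psi_x=\hat\varphi(0)R_x(0)=1$. ∎

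Write $\Lambda_\tau(t)=\Lambda(\tau+t)-\Lambda(\tau)$, and define the unobservable quantities

$$y(t)=\hat\Lambda(\tau)+\Lambda_\tau(t)-u,\qquad W^*=\int_0^\infty\Psi_\tau(y(t))\,dt .$$

Since $y'\ge\kappa$ almost everywhere, (6) gives

$$\int_0^\infty|\Psi_\tau(y(t))|\,dt\le Ce^{2\omega^2/D}. \tag{7}$$

**Lemma 2.** *(a) $(E|W^{(1)}|^4)^{1/4}\le Ce^{2\omega^2/D}$.*

*(b) $E(W^{(1)}+W^*)=\int_0^\infty\varphi(v-u)a_0(v)\,dv=a_0(u)+O(\omega^{-s})$.*

*(c) There is an event $\mathcal G$, determined by the cohort and the first $m-D$ observations, with $\Pr(\mathcal G^c)\le2e^{-D/16}$ and the following property. On $\mathcal G$, every $t>0$ with $y(t)\le1/2$ satisfies $t\le t_1$ and $r(t)\ge\varepsilon(t)$.*

*Proof.* We condition on the cohort. The process $(\hat\Lambda-\Lambda)(x\wedge\tau)$ is a martingale (Andersen et al., 1993, Section IV.1).

(a) Let $H(v)=\omega(1+\omega|v-u|)^{-3}$ and $U(x)=\int_0^{x\wedge\tau}H(\hat\Lambda(\cdot-))\,d\Lambda$. By (6) and (A1), $|W^{(1)}|\le Ce^{2\omega^2/D}U(\infty)$. The continuous process $U$ is the compensator of $\int_0^{x\wedge\tau}H(\hat\Lambda(\cdot-))\,d\hat\Lambda$. The latter is a Riemann sum with steps at most $1/D\le1/\omega$, so it is bounded by $8\int H=8$. Thus the conditional expectation of $U(\infty)-U(x)$, given the past at $x$, is at most 8. Writing $U(\infty)^4$ as $4!$ times an iterated integral and conditioning successively gives $EU(\infty)^4\le4!\,8^4$.

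(b) The process $Z_z(x\wedge\tau)e^{-iz\Lambda(x\wedge\tau)}$ is the stochastic exponential of $iz(\hat\Lambda-\Lambda)(x\wedge\tau)$. For real $z$ it is bounded, so it has mean one. Multiply it by $\hat\varphi(z)e^{iz(\Lambda(x)+w)}/2\pi$ and integrate over $z$. This gives, for every real $w$,

$$E\big[\Psi_{x\wedge\tau}\big(\hat\Lambda(x\wedge\tau)+\Lambda(x)-\Lambda(x\wedge\tau)+w\big)\mid\mathcal C\big]=\varphi(\Lambda(x)+w). \tag{8}$$

Take $w=-u$ and integrate over $x$ and $\mathcal C$. Fubini's theorem applies by the proof of (a) and by (7), and the first equality follows. The kernel $\varphi$ has integral one, all its higher moments vanish, and $|\varphi(v)|\le\omega|K(\omega v)|$ with $K$ rapidly decreasing. Taylor's formula, (A3) and $a_0\le1/\kappa$ give the second equality.

(c) Implement the tie-breaking by independent uniform marks and the lexicographic order. Let $V$ be the probability that a new marked observation from the cohort exceeds the $(m-D)$-th one, with $V=1$ if $D=m$. Then

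$$\eta(t)=e^{-\Lambda(\tau+t)}\Pr(C_j>x\mid\mathcal C)\big|_{x=\tau+t}\big/V,\qquad V\le e^{-\Lambda(\tau)}. \tag{9}$$

In particular, $r$ is nonincreasing and at most 1. Let

$$\mathcal G=\{V\le8D/m,\ \Lambda(\tau)\le\hat\Lambda(\tau)+1/2\}.$$

For $D<m$, the variable $V$ is distributed as the $(D+1)$-th smallest of $m$ uniform variables. Chernoff's bound gives $\Pr(V>8D/m)\le e^{-3D}$.

For $z=iD/4$, the stochastic exponential in (b) is a nonnegative supermartingale. As $\log(1-w)\ge-w-w^2$ on $[0,1/4]$, it follows that

$$E\exp\{D(\Lambda(\tau)-\hat\Lambda(\tau))/4\}\le e^{D/16}.$$

So the second condition in $\mathcal G$ fails with probability at most $e^{-D/16}$.

On $\mathcal G$, the inequality $y(t)\le1/2$ implies $\Lambda(\tau+t)\le u+1$. By (9) and (A2), $\eta(t)\ge ge^{-u-1}m/(8D)=p$, and also $\eta(t)\ge ge^{-\Lambda_\tau(t)}\ge ge^{-t}$. Hence $1\ge r(t)\ge pe^{\kappa t}$, which gives $t\le t_1$, and $r(t)\ge\varepsilon(t)$. ∎

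**Lemma 3.** *Let $p<1$, $0\le t\le t_1$ and $z\in[-\omega,\omega]$. If $c_0$ is small enough, then*

*(a) $0\le\chi_t\le1$ on $[0,1]$, and $1-\chi_t\le4^{-k(t)}$ on $[\varepsilon(t),1]$;*

*(b) $|\Gamma(t,z)-\chi_t(r(t))e^{iz\Lambda_\tau(t)}|\le e^{\pi\omega}4^{-k(t)}$;*

*(c) $d(t)\le D$ and $|\hat\Gamma(t,z)|\le\exp\{CD(1+t_*)\}$.*

*Proof.* (a) On $[0,1]$ we have $0\le G_J\le1$ and $G_J(\rho)\le1/(J^2\rho)$. We also have $1-G_J(\rho)\le J^2\rho$. This follows from $G_J(\sin^2\alpha)=J^{-2}\sum_{j,l=1}^J\cos2(j-l)\alpha$ and $1-\cos2j\alpha\le2j^2\sin^2\alpha$. Since $\Pr\{\mathrm{Bin}(2k,w)\ge k\}\le(4w)^k$, we obtain

$$1-\chi_t(\rho)\le\{4/(J^2\rho)\}^k,\qquad \chi_t(\rho)\le(4J^2\rho)^k,\qquad 0\le P_t(\rho)\le(16J^2\rho)^{-k}. \tag{10}$$

The first inequality proves (a).

(b) If $r(t)=0$, both terms vanish, so assume $r(t)>0$. By (9), $r(x)$ is the product of $e^{-\{\Lambda_\tau(x)-\kappa x\}}$ and a nonincreasing function. Hence $0\le d\nu\le-dr$. The image under $r$ of the restriction of $\nu$ to $[0,t]$ therefore has a density $w$ on $[r(t),1]$, with $0\le w\le1$. Consider

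$$f(\rho)=\exp\Big(iz\int_0^t\frac{d\nu}{r-\rho}\Big)=\exp\Big(iz\int_{r(t)}^1\frac{w(x)\,dx}{x-\rho}\Big).$$

This function is analytic off $[r(t),1]$. The imaginary part of the last integral is at most $\pi$ in absolute value, so $|f|\le e^{\pi\omega}$. The Laurent series of $f$ for $|\rho|>1$ is (3), and $f(0)=e^{iz\{\Lambda_\tau(t)-\kappa t\}}$. Now

$$\sum_jP_{t,j}c_j(t,z)=\frac1{2\pi i}\oint_{|\rho|=2}P_t(\rho)f(\rho)\frac{d\rho}{\rho}.$$

Shrink the contour onto the pole at 0 and the segment $[r(t),1]$. Using $P_t(0)=1$ and (10), we get

$$\Big|\sum_jP_{t,j}c_j(t,z)-f(0)\Big|\le\frac{e^{\pi\omega}}{\pi}\int_{r(t)}^1P_t(\rho)\frac{d\rho}\rho\le e^{\pi\omega}\{16J^2r(t)\}^{-k}.$$

Multiplying by $\chi_t(r(t))\le\{4J^2r(t)\}^k$ proves (b).

(c) Let $\gamma=\min(\kappa,1-\kappa)$. On $[0,t_1]$ we have $\varepsilon_0e^{\gamma|t-t_*|}\le\varepsilon(t)\le1$. By (5), for small $c_0$,

$$d(t)\le6kJ\le\frac{30k(t)}{\sqrt{\varepsilon(t)}}\le\frac{C\omega}{\sqrt{\varepsilon_0}}e^{-\gamma|t-t_*|/4}\le De^{-\gamma|t-t_*|/4}. \tag{11}$$

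The estimate of $\nu_l(t)$ built from (2) is bounded by $2e^{\kappa tl}$. So the estimate of $c_j$ is bounded by $e^{\kappa tj}$ times the coefficient of $x^j$ in $\exp\{2\omega x/(1-x)\}$. Evaluating at $x=1/2$ shows that this coefficient is at most $2^je^{2\omega}$.

If a polynomial of degree $d$ is bounded by 1 on $[0,1]$, the absolute values of its coefficients sum to at most $C^d$, as one sees from its Chebyshev expansion. Applying this to $P_t$ and $\chi_t$ gives $|\hat\Gamma|\le e^{2\omega}(Ce^{\kappa t})^{d(t)}$. By (11), $(1+t)d(t)\le CD(1+t_*)$, which proves (c). ∎

**Lemma 4.** *We have $|EW-a_0(u)|\le C\omega^{-s}$ and $|W^{(2)}|\le\exp\{CD(1+t_*)\}$.*

*Proof.* Let $\tilde W=\int_0^{t_1}\chi_t(r(t))\Psi_\tau(y(t))\,dt$, which is zero if $p\ge1$. Condition on the cohort and the first $m-D$ observations in (4). Lemma 3(b) and $|Z_z(\tau)|\le e^{\omega^2/(2D)}$ give

$$|EW^{(2)}-E\tilde W|\le C\omega e^{\omega^2/(2D)+\pi\omega}\int4^{-5\omega-|t-t_*|}dt\le Ce^{-\omega}.$$

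Next compare $\tilde W$ with $W^*$. On $\mathcal G$, the ages with $y(t)\le1/2$ contribute at most $C4^{-5\omega}e^{2\omega^2/D}$ to the difference, by Lemma 2(c), Lemma 3(a) and (7). The ages with $y(t)>1/2$ contribute at most $Ce^{-c\omega}$, by Lemma 1. The complement of $\mathcal G$ contributes at most $Ce^{2\omega^2/D-D/16}$ in expectation. Thus $|EW^{(2)}-EW^*|\le Ce^{-c\omega}$, and Lemma 2(b) gives the first claim.

The second claim follows from (4) and Lemma 3(c). Indeed, for $p<1$, condition (5) gives $\varepsilon_0\ge D^{-2}$, so that $t_1=t_*+\kappa^{-1}\log(1/\varepsilon_0)\le t_*+C\log D$. ∎

**Proof of the upper bound in Theorem 1.** Since $\hat a$ and $a_0(u)$ are at least 1, we have

$$E|\hat\theta-\theta(u)|\le|EW-a_0(u)|+n^{-1/2}(EW^2)^{1/2}.$$

In both cases below we may assume that the chosen $\omega$ is at least 128. Otherwise $\Omega(\ell')\le C$, and a constant estimator suffices.

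*Case $N\ge\ell$.* Here $\Omega(\ell')\le\Omega(\ell)=\sqrt{N\ell}\le N$. Take $\omega=c_1\sqrt{N\ell}$ and $D=\lfloor N/(8e)\rfloor$, with $c_1$ small. Then $N\ge128/c_1$, so $D\ge N/30$. Condition (5) holds and $W^{(2)}=0$. By Lemmas 2(a) and 4, the risk is at most

$$C(N\ell)^{-s/2}+Cn^{-1/2}e^{\ell/4}.$$

If $n\le(1+N)^s$, then $\ell\le2$ and we are done. Otherwise $e^{\ell/4}\ell^{s/2}\le Ce^{L/2}\le C\{n/(1+N)^s\}^{1/2}$, so the second term is bounded by a multiple of the first.

*Case $N<\ell$.* Now $N\le\min(\ell,M)\le2\ell/\Delta\le2\ell'$, and therefore $\Omega(\ell')^2\le\max(N\ell',\ell'^2)\le2\ell'^2$. Take $D=\lfloor c_1\ell'\rfloor$ and $\omega=c_2\Omega(\ell')$, with $c_1$ small and $c_2$ much smaller than $c_1$. Since $\omega\ge128$, we have $D\ge c_1\ell'/2$. Moreover,

$$D^2\varepsilon_0\ge\frac{\Omega(D)^2}{8e}\ge\frac{c_1^2\,\Omega(\ell')^2}{32e},$$

so (5) holds. As $t_*=\log_+(8eD/M)\le5\Delta$, we have $D(1+t_*)\le6c_1L$. For small $c_1$, Lemmas 2(a) and 4 then give $(EW^2)^{1/2}\le Cn^{1/4}$. The risk is at most $C\Omega(\ell')^{-s}+Cn^{-1/4}$. The first term dominates because $\Omega(\ell')\le2\log(e+n)$. ∎

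**Proof of the lower bound in Theorem 1.** We use Le Cam's two-point bound in the following form. If the laws of one cohort's data under two members of $\mathcal P(u,g)$ have $\chi^2$-divergence at most $1/n$, then $\mathcal R$ is at least a constant times the difference of their values $a_0(u)$.

For the term $n^{-1/2}$, take uncensored cohorts with $\lambda\equiv1$ or $\lambda\equiv\kappa$. Give the first type probability $1/2$ under one law and $1/2+n^{-1/2}/4$ under the other. The second term requires four steps.

*Step 1: two basic cohorts.* We specify cohorts 0 and 1 up to age $u-1$. After that age they share a hazard, to be chosen in Step 4. Censoring occurs only at age $u-2$, where a given fraction is retained. Cohort 0 has hazard 1 and retains the fraction $g$. Cohort 1 is defined as follows.

(a) If $N\ge\ell$, its hazard is 1 up to age $u-2$ and $1-h$ on $(u-2,u-1]$, where $h=(1-\kappa)\sqrt{\ell/N}$. It retains the fraction $g$. Put $\varepsilon=1$.

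(b) If $N<\ell\le M$, its hazard is 1 up to age $u-2$ and $\kappa$ on $(u-2,u-1]$. It retains the fraction $\ell/M\ge g$. Put $\varepsilon=N/\ell$.

(c) If $M<\ell$, its hazard is 1 up to age $x_0=\{\log(m/\ell)-2\}_+\le u-2$ and $\kappa$ on $(x_0,u-1]$. It is uncensored. Put $\varepsilon=ge^{-(1-\kappa)(u-2-x_0)}\le e^2g(M/\ell)^{1-\kappa}$.

In (b) and (c), put $h=\log\{(1+e^{1-\kappa})/2\}$. In these two cases, $\varepsilon$ is the ratio of the probabilities, in cohorts 0 and 1, of being at risk just after age $u-2$. In all cases $\varepsilon\le1$ and

$$(1+\ell\sqrt\varepsilon)/h\le C\{1+\Omega(\ell)\}. \tag{12}$$

Let $\mu_0,\mu_1$ be the laws of $(T_j,\delta_j)$ in the two cohorts, and put $\mu_w=(1-w)\mu_0+w\mu_1$ for $0\le w\le1$. Each $\mu_w$ arises from a cohort that satisfies (A1) and (A2). Indeed, its hazard and its retained fraction are averages of those of the two basic cohorts, weighted by the probabilities of being at risk.

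Let $v_w\le u-1$ be the cumulative hazard of this cohort at age $u-1$. It is continuous in $w$, and

$$v_0=u-1,\qquad v_{w_1}\le u-1-h\quad\text{for some }w_1\le\varepsilon. \tag{13}$$

In case (a), take $w_1=1$. In (b) and (c), take $w_1=\varepsilon/(1+\varepsilon)$, which gives the two components equal weight among those at risk just after age $u-2$.

Write $d\mu_w=\{1+(2w-1)\zeta\}\,d\mu_{1/2}$, where $|\zeta|\le1$, and put $I=\int\zeta^2d\mu_{1/2}$. We claim that

$$mI\le C\ell. \tag{14}$$

In case (a), $|\zeta|\le h/\kappa$, and $\zeta$ vanishes outside an event of probability $ge^{2-u}$. In (b) and (c), $I$ is at most the total variation distance between $\mu_0$ and $\mu_1$. By coupling, this distance is at most $e^{2-u}\ell/M$ and $e^{-x_0}$, respectively. Both are at most $e^2\ell/m$, which proves (14).

*Step 2: matching moments hides the mixing law.* Let $d=\lceil C_1\ell\rceil$, where $C_1\ge3$ is so large that $d\ge e^3mI$. Suppose that probability measures $\pi_+,\pi_-$ on $[0,1]$ have the same first $d$ moments. Put $\mathsf P_\pm=\int\mu_w^{\otimes m}\pi_\pm(dw)$. Expand the product densities and use orthogonality in $L^2(\mu_{1/2}^{\otimes m})$ to get

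$$\|\mathsf P_+-\mathsf P_-\|_1^2\le4\sum_{j>d}\binom mjI^j\le4\sum_{j>d}(emI/j)^j\le e^{-2d}.$$

If $\ell=m$, the first sum is zero. In either case,

$$\|\mathsf P_+-\mathsf P_-\|_1\le e^{-3L}. \tag{15}$$

*Step 3: choice of the mixing laws.* Let $\omega=C_2\{1+\Omega(\ell)\}$ with $C_2\ge1$, and let $F(w)=\cos\{\omega(u-1-v_w)\}$. Suppose that a polynomial $S$ of degree at most $d$ is within $1/2$ of $F$ on $[0,1]$. By (13), $F$ alternates between $1$ and $-1$ at least $\lfloor\omega h/\pi\rfloor$ times on $[0,\varepsilon]$. So $S$ has variation at least $\lfloor\omega h/\pi\rfloor$ there.

On the other hand, $S(\sin^2\alpha)$ is a trigonometric polynomial of degree at most $2d$, bounded by $3/2$. By Bernstein's inequality its derivative is bounded by $3d$, so the variation of $S$ on $[0,\varepsilon]$ is at most $5d\sqrt\varepsilon$. By (12), this is a contradiction when $C_2$ is large. The Hahn–Banach and Riesz theorems now provide $\pi_+,\pi_-$ with $d$ matching moments and $\int F\,d(\pi_+-\pi_-)\ge1$.

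*Step 4: the two populations.* Let $\bar a=(1/\kappa+1)/2$, $b=(1/\kappa-1)/2$ and $\psi(v)=\cos\{\omega(v-1)\}$. For a sign $\sigma=\pm1$, continue the cohort with index $w$ after age $u-1$ by

$$a(v)=\bar a+\sigma b\,\psi(v-v_w),\qquad v\ge v_w .$$

This respects (A1). The resulting hazard after age $u-1$ does not depend on $w$, as Step 1 requires.

Put $\bar\pi=(\pi_++\pi_-)/2$. For $|\beta|\le1$, define $\Pi_\beta$ as follows. The sign is fair. Given $\sigma=-1$, the index $w$ has law $\bar\pi$. Given $\sigma=1$, it has law $\bar\pi+\beta(\pi_+-\pi_-)/2$. Under $\Pi_\beta$,

$$a_0(v)=\bar a+\frac{b\beta}4\int\psi(v-v_w)\,(\pi_+-\pi_-)(dw),\qquad v\ge u-1. \tag{16}$$

The law of one cohort's data is $\mathsf P_\beta=\mathsf P_0+\beta(\mathsf P_+-\mathsf P_-)/4$, where $\mathsf P_\pm$ refer to $\sigma=1$. Since $\mathsf P_0\ge(\mathsf P_++\mathsf P_-)/4$, (15) gives

$$\chi^2(\mathsf P_\beta,\mathsf P_0)\le\beta^2\|\mathsf P_+-\mathsf P_-\|_1\le\beta^2e^{-3L}. \tag{17}$$

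Take $\beta=c\,\omega^{-s}$ with $c\le1$ small. By (16), both $\Pi_0$ and $\Pi_\beta$ satisfy (A3), and their values $a_0(u)$ differ by at least $b\beta/4$. Since $\omega^2\ge1+N$, we have $n\beta^2\le e^L$. So the divergence in (17) is at most $1/n$, and $\mathcal R\ge c\{1+\Omega(\ell)\}^{-s}$. ∎

**Proof of Theorem 2.** In this proof constants may also depend on $u$ and $g$. We have $p\ge1$ and $\omega^2/D\to0$, and (5) holds eventually. By Lemma 2(c), $y(0)\ge1/2$ on $\mathcal G$. The quadratic variation of $\hat\Lambda-\Lambda$ on $[0,\tau]$ is at most $1/D$, so Doob's inequality gives

$$\sup_{x\le\tau}|\hat\Lambda(x)-\Lambda(x)|=O_p(D^{-1/2})=o_p(1/\omega). \tag{18}$$

In particular, $\Lambda(\tau)\ge u+1/4$ with probability tending to one.

For $|z|\le2\omega$ we have $|R_x(z)-1|\le C\omega^2/D$. The proof of Lemma 1, applied to $R_x-1$, shows that $|\Psi_x(y)-\varphi(y)|\le o(1)\,\omega(1+\omega|y|)^{-3}$, uniformly in $x\le\tau$ and $y$. Combining this with (18) and $|\varphi'(y)|\le C\omega^2(1+\omega|y|)^{-3}$ gives

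$$W^{(1)}=\int_0^{\Lambda(\tau)}\varphi(v-u)a(v)\,dv+o_p(1)=a(u)+o_p(1).$$

By Lemma 2(a), the convergence also holds in $L^2$. By Lemma 4, the bias is $O(\omega^{-s})$.

Next let $\Phi_x(y)=\int_y^\infty\Psi_x$, so that $W^{(0)}=\int_0^\tau\Phi_x(\hat\Lambda(x)-u)\,dx$. Lemma 1 gives $|\Phi_x(y)-1\{y<0\}|\le C(1+\omega|y|)^{-2}$. With (18), this yields $W^{(0)}=A(u)+o_p(1)$. The argument for Lemma 2(a), with $H(v)=\{1+\omega(v-u)_+\}^{-2}$ on $[0,\infty)$, bounds the fourth moment of $W^{(0)}$. So this convergence also holds in $L^2$.

For the bias, integrate (8) over $w>-u$, then over $x$ and $\mathcal C$. This gives

$$EW^{(0)}+E\int_0^\infty\Phi_\tau(y(t))\,dt=\int_0^\infty\varphi(v-u)A_0(v)\,dv=A_0(u)+O(\omega^{-s}).$$

The integral over $t$ is always bounded by $C$, and on $\mathcal G$ it is $O(e^{-c\omega})$ by (6). Hence $W^{(0)}$ has bias $O(\omega^{-s})$.

The differences $(W^{(0)}-A(u),\,W^{(1)}-a(u))$ are thus independent across cohorts, with mean $o(n^{-1/2})$ and second moment $o(1)$. This proves the expansion before projection onto $[1,1/\kappa]$, and the consistency of the sample covariance matrix. The projection can only bring $\hat a$ closer to $n^{-1}\sum a_i(u)$. The central limit theorem completes the proof. ∎

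**Proof of Theorem 3.** For all $l>0$,

$$\Omega(l)^2\ge g(Ml^{\xi})^{1-\kappa},\qquad\text{with equality if }l\ge M. \tag{19}$$

(i) Here $M\ge\ell_0^{-\xi}(\log\ell_0)^{\xi+1}$, so $\Delta\le C\log\ell_0$. If $(1+N)^s\le\sqrt n$, then $\ell'\ge c\,\ell_0/\log\ell_0$, and (19) gives $\Omega(\ell')^2\ge cg(\log\ell_0)^{1-\kappa}$. Otherwise $M\ge N\ge n^{1/(2s)}-1$, so $\Delta$ is bounded and $\Omega(\ell')^2\ge cN$. In both cases $\Omega(\ell')\to\infty$, and Theorem 1 applies.

(ii) Here $M=O(\ell_0^{-\xi})$ and $1\le\ell\le2\ell_0$. By (19), $\Omega(\ell)$ is bounded, and Theorem 1 applies.

(iii) We use the construction for the lower bound. Case (c) applies eventually, and $d\sqrt\varepsilon\le C\Omega(\ell)\to0$. In Step 3, take $F(w)=e^{v_w-(u-1)}\in(0,1]$. By (13), $F(0)-F(w_1)\ge1-e^{-h}$. A best approximation to $F$ of degree $d$ is bounded by 2, so by Bernstein's inequality it varies by $o(1)$ on $[0,\varepsilon]$. The approximation error is therefore bounded away from zero. We obtain $\pi_+,\pi_-$ with $d$ matching moments and $c\le\int F\,d(\pi_+-\pi_-)\le1$.

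In Step 4, take $\psi(v)=e^{-v}$. Then (16) becomes

$$a_0(v)=\bar a+\beta b'e^{-(v-u+1)},\qquad v\ge u-1,$$

with $c\le b'\le b/4$. For a small fixed $\beta_0>0$, the choices $\beta=0,\beta_0,-\beta_0$ satisfy (A3). They make $\theta=1/a_0$ constant, strictly increasing and strictly decreasing, with the stated separation. Since $N\to0$, we have $L\ge\log n-o(1)$. By (17), $n\chi^2(\mathsf P_\beta,\mathsf P_0)\to0$, so the distances between the laws of the $n$ cohorts tend to zero in total variation. ∎

## References

Andersen, P.K., Borgan, Ø., Gill, R.D., Keiding, N., 1993. Statistical Models Based on Counting Processes. Springer, New York.

Bigot, J., Gouet, R., Klein, T., López, A., 2018. Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. Electronic Journal of Statistics, 12, 2253-2289.

Bourarach, N., Heck, G., Patilea, V., 2026. Minimax rates for Wasserstein barycenters and quantile covariance kernels: Three sampling regimes. arXiv:2612.35086.

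Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics, 39, 1012-1041.

Carey, J.R., Liedo, P., Orozco, D., Vaupel, J.W., 1992. Slowing of mortality rates at older ages in large medfly cohorts. Science, 258, 457-461.

Gill, R.D., Johansen, S., 1990. A survey of product-integration with a view toward application in survival analysis. Annals of Statistics, 18, 1501-1555.

Hörmander, L., 1983. The Analysis of Linear Partial Differential Operators I. Springer, Berlin.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 113, 221-253.

Orlitsky, A., Suresh, A.T., Wu, Y., 2016. Optimal prediction of the number of unseen species. Proceedings of the National Academy of Sciences, 113, 13283-13288.

Panaretos, V.M., Zemel, Y., 2016. Amplitude and phase variation of point processes. Annals of Statistics, 44, 771-812.

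Parzen, E., 1979. Nonparametric statistical data modeling. Journal of the American Statistical Association, 74, 105-121.

Peng, J., Stijven, F., Wang, L., Gilbert, P.B., 2026. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.

Petersen, A., Liu, X., Divani, A.A., 2021. Wasserstein $F$-tests and confidence bands for the Fréchet regression of density response curves. Annals of Statistics, 49, 590-611.

Stefanski, L.A., Carroll, R.J., 1990. Deconvoluting kernel density estimators. Statistics, 21, 169-184.

Vaupel, J.W., Yashin, A.I., 1985. Heterogeneity's ruses: Some surprising effects of selection on population dynamics. The American Statistician, 39, 176-185.

Vinayak, R.K., Kong, W., Valiant, G., Kakade, S., 2019. Maximum likelihood estimation for learning populations of parameters. Proceedings of the 36th International Conference on Machine Learning.

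Wu, Y., Yang, P., 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Transactions on Information Theory, 62, 3702-3720.

Zhang, Z., Müller, H.G., 2011. Functional density synchronization. Computational Statistics and Data Analysis, 55, 2234-2249.
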